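\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,tcolorbox}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\I}{\mathcal I}
\newcommand{\Ball}{\mathsf B}
\newcommand{\eps}{\varepsilon}
\newcommand{\mh}{\widehat m}
\newcommand{\Wh}{\widehat W}
\newcommand{\lh}{\widehat\ell}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\defi}{def}

\title{Competing with Convex Confidence Sets under Arbitrary Outliers:\\ A Threshold at Entropy Deficit $d^{1/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

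\begin{document}
\maketitle

\begin{abstract}
Given samples from a distribution $\D$ on $\R^d$, we want a set of probability about $1-\alpha$ that is hardly larger than an unknown convex body $K$ with $\D(K)\ge1-\alpha$. Gao, Shan, Srinivas and Vijayaraghavan solve this for every $\D$ using ellipsoids. They lose a factor polynomial in $d$ in $\vol^{1/d}$ and a multiplicative factor in the miscoverage.

We show that these losses can be avoided when the \emph{entropy deficit} of $K$, which is $\log\vol(K)$ minus the entropy of $\D$ conditioned on $K$, is below $\sqrt d$. Fix $\alpha,\eps,\gamma,\delta$. If the deficit is at most $d^{1/2-\delta}$ and $K$ has condition number at most $\exp(d^{\delta/10})$, a polynomial time algorithm finds a set, not necessarily convex, with probability at least $1-\alpha-\gamma$ and volume at most $(1+\eps)^d\vol(K)$. The mass outside $K$ is arbitrary and may be the majority. The exponent $1/2$ is optimal: at deficit $d^{1/2+\delta}$, no algorithm with polynomially many samples achieves any constant ratio in $\vol^{1/d}$. The guarantee extends to unions of a constant number of such bodies. Under the same assumptions on a single body we also find an \emph{ellipsoid} with constant ratio, including at Rousseeuw's level $\alpha=1/2$.

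The algorithm trains a denoiser until its residual process has the low-order moments of Brownian motion. We prove that such a denoiser is nearly optimal on every well-conditioned, nearly log-concave component of constant weight, whatever the other data are.
\end{abstract}

\section{Introduction}

A confidence set for a distribution $\D$ on $\R^d$ is a set of prescribed probability $1-\alpha$, and it is informative to the extent that its volume is small. In high dimensions the smallest such set cannot in general be learned, so one competes with a class of sets instead. An algorithm is \emph{$\Gamma$-competitive} with a set $K$ of probability $1-\alpha$ if its output $\widehat S$ has about the same probability and
\[
\vol(\widehat S)^{1/d}\le\Gamma\cdot\vol(K)^{1/d}.
\]
Gao, Shan, Srinivas and Vijayaraghavan gave polynomial time algorithms that compete with balls \cite{GSSVa} and with ellipsoids \cite{GSSVb}. One of their reasons for studying ellipsoids is that these approximate all convex sets, the class proposed by Hartigan \cite{Har}. Against a convex body of aspect ratio $\kappa$ they obtain $\Gamma=O(d^{1+\gamma}\kappa^\gamma)$ with miscoverage $O(\alpha/\gamma)$, for any $\gamma\in(0,1)$ \cite[Section 5.1]{GSSVb}. They point out that this is possible although convex sets have infinite VC dimension.

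This guarantee has three costs. The ratio is polynomial in $d$. It grows with the aspect ratio. Finally, the miscoverage is multiplied, so nothing is promised at $\alpha=1/2$, the level used by Rousseeuw's minimum volume estimator \cite{Rou}.

\begin{tcolorbox}
\textbf{Question.} When can a polynomial time algorithm be $(1+\eps)$-competitive with an unknown convex body, at any coverage level and whatever the distribution does outside the body?
\end{tcolorbox}

Our answer depends on how much of the body the distribution uses. Let $h$ denote differential entropy and let $\D_K$ be $\D$ conditioned on $K$. The \emph{entropy deficit} of a convex body $K$ is
\[
\defi_\D(K)=\log\vol(K)-h(\D_K)=\KL(\D_K\,\|\,\mathrm{Unif}(K)).
\]
It is at most $D$ if $\D_K$ is uniform on an arbitrary subset of $K$ of relative volume $e^{-D}$. So a deficit of $d^{0.49}$ allows distributions that have a huge number of modes and are far from log-concave in total variation.

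The \emph{condition number} $\beta(\mu)$ of a distribution is the square root of the ratio of the extreme eigenvalues of its covariance, and $\beta(K)=\beta(\mathrm{Unif}(K))$. For ellipsoids this is the condition number used in \cite{GSSVb}. For any convex body it is at most $d$ times the aspect ratio \cite{KLS}.

\subsection{Our Results}

Throughout, $d\to\infty$ while the parameters declared fixed stay constant. ``With high probability'' (w.h.p.) means with probability $1-o(1)$, uniformly over instances. Algorithms use real arithmetic and can sample Gaussians. A set is output as a polynomial time membership test.

\begin{theorem}[Competing with convex bodies]\label{thm:main}
Fix $\alpha,\eps\in(0,1)$, $\gamma\in(0,1-\alpha)$ and $\delta\in(0,1/2)$. There is an algorithm using $d^{O(1)}$ samples and time with the following guarantee. Let $\D$ be any distribution on $\R^d$ and $K$ any convex body such that
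\[
\D(K)\ge1-\alpha,\qquad \defi_\D(K)\le d^{1/2-\delta},\qquad \beta(K)\le\exp(d^{\delta/10}).
\]
Then w.h.p.\ the algorithm outputs a set $\widehat S$ and an ellipsoid $\widehat E$, each of probability at least $1-\alpha-\gamma$, with
\[
\vol(\widehat S)^{1/d}\le(1+\eps)\vol(K)^{1/d},\qquad
\vol(\widehat E)^{1/d}\le\frac{C}{1-\alpha}\vol(K)^{1/d}.
\]
Here $C$ is a universal constant.
\end{theorem}

The exponent in the running time depends on the fixed parameters and is very large. The set $\widehat S$ need not be convex. Unlike \cite{GSSVb}, we make an assumption on the inliers. It fails for finite point sets, so there is no conflict with the hardness results of that paper. Our next theorem shows that an assumption is needed, and that $1/2$ is the right exponent.

\begin{theorem}[Lower bound]\label{thm:lower}
There are universal $c,C>0$ such that the following holds for $d\ge5$, $n\ge2$ and $1\le\Gamma\le c\sqrt{d/\log n}$. For every algorithm using $n$ samples, of any running time, there are a distribution $\D$ and a convex body $K$ of aspect ratio at most $5\Gamma$ with
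\[
\D(K)=1,\qquad \defi_\D(K)\le C\,\Gamma\sqrt{d\log n},
\]
on which the output satisfies both $\D(\widehat S)\ge1/2$ and $\vol(\widehat S)^{1/d}\le\Gamma\vol(K)^{1/d}$ with probability at most $1/10$.
\end{theorem}

Thus, for polynomially conditioned bodies, the ratio $1+\eps$ is attainable in polynomial time at deficit $d^{1/2-\delta}$. At deficit $d^{1/2+\delta}$, even the ratio $d^{\delta/2}$ needs superpolynomially many samples.

\paragraph{Unions, mixtures and arbitrary competitors.}
The guarantee for $\widehat S$ is a case of a more general one. Call a distribution $\nu$ \emph{$\delta$-regular} if some log-concave distribution $\mu$ has $\KL(\nu\|\mu)\le d^{1/2-\delta}$ and $\beta(\mu)\le\exp(d^{\delta/10})$.

\begin{theorem}\label{thm:general}
Fix $\alpha,\eps,\gamma,\delta$ as above and an integer $k$. There is an algorithm using $d^{O(1)}$ samples and time that, for every $\D$, w.h.p.\ outputs $\widehat S$ with $\D(\widehat S)\ge1-\alpha-\gamma$. Moreover, let $\nu_1,\dots,\nu_k$ be $\delta$-regular, and let $\I$ be a measure with $\I\le\D$ and $\I\le\nu_1+\dots+\nu_k$. For every measurable $S^\star$ with $\I(S^\star)\ge1-\alpha$, w.h.p.
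\[
\vol(\widehat S)^{1/d}\le(1+\eps)\vol(S^\star)^{1/d}.
\]
\end{theorem}

Take $\nu_i=\D_{K_i}$ and let $\I$ be the restriction of $\D$ to $S^\star=K_1\cup\dots\cup K_k$. Then we compete with unions of $k$ convex bodies that obey the deficit and condition number bounds. The case of unions of ellipsoids, without a deficit bound, is posed in \cite{GSSVb}. Alternatively, let $\D$ arise from a mixture of $k$ $\delta$-regular distributions by adding and deleting mass. Then we compete with \emph{every} measurable set that contains mass $1-\alpha$ of what remains of the mixture.

\subsection{Technical Overview}

\paragraph{From denoising to volume.}
We learn a function $\ell$ with $\int e^{-\ell}\le1$, so that $\{\ell\le y\}$ has volume at most $e^y$. Reveal a sample $X$ gradually through $\theta_t=tX+B_t$, where $B$ is a Brownian motion. Any predictor $\mh_t$ of $X$ from the path up to time $t$ gives such an $\ell$, equal to a constant plus half of its accumulated squared error. We therefore need a predictor that is nearly optimal \emph{on the inliers}, although we can train only on $\D$.

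\paragraph{A Brownian-looking residual.}
We adjust $\mh_t$ until its error is uncorrelated with low-degree polynomials in the residual $\Wh_t=\theta_t-\int_0^t\mh_s\,ds$. This is possible for every $\D$, and it forces $\Wh$ to have Brownian low-order moments. Upper bounds on expectations of \emph{nonnegative} quantities pass from $\D$ to the inliers at the cost of a constant factor. Our analysis uses only such bounds, which is why the outliers do not matter.

\paragraph{Why the predictor is optimal.}
Let $m_t$ be the optimal predictor for the inliers. Its residual $W$ is a true Brownian motion. For nearly log-concave inliers, $m_t$ is close to a Lipschitz function of $W$, and hence to a polynomial $P(W)$. Training makes $\mh_t$ as good as $P(\Wh)$. Since $\Wh-W=\int(m-\mh)$, Gr\"onwall's inequality would finish the proof if $P$ were Lipschitz.

\paragraph{Challenge: large singular values.}
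The Jacobian of $P$ has a few large singular values, and the error $m-\mh$ might point along them. Lemma~\ref{lem:stab} shows that it cannot. If it did so at one time, it would do so for a short while. Then $\Wh$ would drift along directions described by a polynomial in its own past, which Brownian moments forbid.

\paragraph{Preconditioning.}
This argument needs coordinates in which the inliers are well conditioned. We find a short list of candidates by peeling points of high leverage and splitting the data along quadratic forms of bounded operator norm. The threshold $\sqrt d$ enters because divergence $D$ from an isotropic log-concave law moves points by roughly $D$ at most, while their norms are about $\sqrt d$.

\subsection{Related Work}

\paragraph{Small confidence sets and convex bodies.}
The classical theory of minimum volume sets \cite{Pol,SN} rests on uniform convergence over the class. The closest works to ours are \cite{GSSVa,GSSVb}. Learning a convex body to small relative error, or even estimating its volume from random points, needs superpolynomially many samples \cite{GR,Eld11}. These bounds leave room for an error of $(1+\eps)^d$. Bizeul and Klartag \cite{BK} study Lipschitz regression under log-concave measures by polynomials in the data. Our polynomials are in a learned residual process.

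\paragraph{Robust estimation.}
Storozhenko \cite{Sto} estimates the mean and covariance of any log-concave law under a small fraction of outliers. A majority of outliers is the subject of list-decodable estimation \cite{CSV}. These works estimate parameters, while a ratio close to one requires learning the shape. Our preconditioner follows the recursive splitting of Diakonikolas et al.\ \cite{DKLPP} and the outlier removal of Dunagan and Vempala \cite{DV}. Our inliers concentrate only weakly, so we choose splits with the algorithm of Naor, Regev and Vidick \cite{NRV} in place of a top eigenvector.

\paragraph{Tools.}
The link between denoising error and likelihood is known from mismatched estimation and diffusion models \cite{Ver,KBV}. Our training loop is the boosting procedure used for multicalibration \cite{HKRR}. We use Eldan's stochastic localization \cite{Eld13}, its derivative in the driving path \cite{MS,KLb}, and Guan's eigenvalue bound \cite{Guan}. Lemma~\ref{lem:poly} uses holomorphic semigroups in the manner of Pisier \cite{Pis}. The main new ingredients are the tests on the learner's own residual and Lemma~\ref{lem:stab}.

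\section{Algorithm and Analysis}\label{sec:alg}

This section treats well-conditioned inliers in the centered ball $\Ball$ of radius $\sqrt d$. We write $\mathcal W_1$ for the Wasserstein distance.

\begin{theorem}\label{thm:core}
Fix $\eps,\lambda\in(0,1)$ and $M\ge1$. There is a polynomial time algorithm that, given samples from any $\D$ on $\Ball$, outputs $\lh:\Ball\to\R$ such that $\int_\Ball e^{-\lh}$ has expectation at most $2e^{-\sqrt d}$. Suppose that $\nu\le M\D$ is a probability measure and that $\mathcal W_1(\nu,\mu)=o(\sqrt d)$ for a log-concave $\mu$ on $\Ball$ with $\lambda^2I\preceq\Cov(\mu)\preceq I$. Then w.h.p.\ $\int\lh\,d\nu\le h(\mu)+\eps d$.
\end{theorem}

\subsection{Preliminaries}

For a random vector $Z$ and a random $d\times d$ matrix $A$, put
\[
\|Z\|=\big(\tfrac1d\E|Z|^2\big)^{1/2},\qquad \|A\|_q=\big(\tfrac1d\E\tr(A^*A)^{q/2}\big)^{1/q}.
\]
Let $\mu$ be log-concave with density $e^{-V}$ and covariance $\Sigma$. Let $a(t,y)$ and $A(t,y)$ be the mean and covariance of the density proportional to $e^{\langle y,x\rangle-t|x|^2/2-V(x)}$. For $X\sim\mu$ and an independent Brownian motion $B$, let $a_t,A_t$ be their values at $y=tX+B_t$. We use the following known facts, in which $c,C$ are universal.

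\begin{itemize}
\item[(F1)] If $\Sigma\preceq2I$ and $f$ is $1$-Lipschitz, then $\E_\mu\exp(c|f-\E_\mu f|/\sqrt{\log d})\le2$ \cite{Kla,GM}.
\item[(F2)] $\E_\mu\exp(c|V-h(\mu)|/\sqrt d)\le2$ \cite{BM}, and $h(\mu)\ge\frac12\log\det\Sigma-Cd$ \cite{KLa}.
\item[(F3)] $\nabla_ya=A$ and $0\prec A(t,y)\preceq I/t$. Let $\mu$ have compact support. For a Brownian motion $W$, the equation
\begin{equation}\label{eq:sde}
\Theta_t=W_t+\int_0^ta(s,\Theta_s)\,ds
\end{equation}
has a unique solution, with the law of $(tX+B_t)_t$. Along it $da_t=A_t\,dW_t$ and $a_\infty\sim\mu$ (see \cite{KLb,Guan}). For a standard Gaussian $Z$ and $c_T=\frac d2\log(2\pi e/T)$, Duncan's formula \cite{Dun} reads
\begin{equation}\label{eq:duncan}
h(X+Z/\sqrt T)=c_T+\frac12\int_0^T\E|X-a_t|^2dt.
\end{equation}
\item[(F4)] If $\Sigma=I$ and $0<t\le1$, the expected number of eigenvalues of $A_t$ above $3$ is at most $Cd\,e^{-\log^2t}$ \cite[(3.2) and (3.11)]{Guan}.
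\end{itemize}

We prove the next two consequences in Appendix~\ref{app}.

\begin{lemma}\label{lem:mom}
If $\Sigma\preceq I$, then $\|A_t\|_q\le C_q$ for all $t>0$ and $q\ge2$.
\end{lemma}

\begin{lemma}\label{lem:ent}
If $\mu$ has compact support, $\Sigma\succeq\lambda^2I$ and $\sigma\le\lambda$, then $h(X+\sigma Z)\le h(\mu)+Cd\sqrt{\sigma/\lambda}$.
\end{lemma}

\subsection{Calibrated predictors}

Let $T,k_1$ be constant integers and let $\zeta\le d^{-2}$ be inverse polynomial in $d$. They are chosen below. Let $\theta_t=tX+B_t$. A \emph{predictor} is a process $\mh_t\in\Ball$, for $t\le T+1$, that is constant between the points of a grid of step $\tau$ and depends only on the values of $\theta$ at grid times up to $t$. Here $1/\tau$ is an integer. Put
\[
\Wh_t=\theta_t-\int_0^t\mh_s\,ds,\qquad N_t=\int_0^t\langle\mh_s,d\Wh_s\rangle.
\]
The \emph{tests} at time $t$ are the following random vectors:
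\begin{enumerate}
\item[(i)] a standard basis vector times a monomial of degree at most $k_1$ in the coordinates of $(\Wh_s)_{s\le t}$;
\item[(ii)] $\mh_s$ for $s\le t$;
\item[(iii)] $N_t\mh_t$.
\end{enumerate}
The predictor is \emph{calibrated} if $|\E_\D\langle X-\mh_t,\phi\rangle|\le\zeta$ for all $t\le T+1$ and all tests $\phi$ at time $t$.

We have $d\Wh_t=(X-\mh_t)dt+dB_t$, with drift at most $2\sqrt d$. So there is a bound $V_0=d^{O(1)}$, independent of the predictor and of $\tau$, with two properties. Every test has $\E_\D|\phi|^2\le V_0$, and rounding its times down to the grid changes it by at most $V_0\sqrt\tau$ in $L^2$. We take $\tau$ inverse polynomial with $2V_0\sqrt{d\tau}\le\zeta/2$. Then it is enough to achieve accuracy $\zeta/2$ on the polynomially many tests that use only grid times.

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}\textbf{Residual Calibration}\end{center}
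\begin{enumerate}
\item For $t=0,\tau,\dots,T+1$, start with $\mh_t=0$ and repeat:
\begin{enumerate}
\item From fresh samples, estimate $\E_\D\langle X-\mh_t,\phi\rangle$ within $\zeta/8$ for all grid tests $\phi$ at time $t$.
\item If all estimates are at most $\zeta/4$ in absolute value, go to the next time. Otherwise take a violating $\phi$ and replace $\mh_t$ by the projection of $\mh_t\pm\frac{\zeta}{8V_0}\phi$ onto $\Ball$, using the sign of the estimate.
\end{enumerate}
\item Draw and store $T^2d^2$ Brownian paths on the grid. Return $\lh(x)=\sqrt d+\bar\ell(x)$, where $\bar\ell(x)$ is the average over these paths of
\[
c_T+\frac12\int_0^T|x-\mh_t|^2dt,\quad\text{with $\mh$ computed from $(tx+B_t)_t$.}
\]
\end{enumerate}
\end{tcolorbox}
\caption{The algorithm of Theorem~\ref{thm:core}.}
\end{figure}

If the estimates are accurate, each update lowers $\E_\D|X-\mh_t|^2$ by at least $\zeta^2/(64V_0)$. So there are at most $64dV_0/\zeta^2$ updates at each time, and we never allow more. By Chebyshev's inequality, polynomially many samples make all estimates accurate w.h.p. Hence the algorithm runs in polynomial time, $\mh$ is a circuit of polynomial size, and w.h.p.\ it is calibrated.

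Let $\ell(x)$ be the expectation of $\bar\ell(x)$ over the stored paths.

\begin{lemma}\label{lem:kraft}
For every predictor, $\int_\Ball e^{-\ell}\le1$.
\end{lemma}
\begin{proof}
Let $y$ solve $dy_t=\mh_t(y)dt+dB_t$ with $y_0=0$, and let $f$ be the density of $y_T/T$. By Girsanov's theorem, $\ell(x)-c_T$ is the divergence of the law of $(tx+B_t)_{t\le T}$ from the law of $y$. By data processing it is at least $\KL(N(x,I/T)\|f)=-c_T-\E\log f(x+Z/\sqrt T)$. Jensen's inequality gives $e^{-\ell(x)}\le\E f(x+Z/\sqrt T)$. Now integrate over $x$.
\end{proof}

\begin{lemma}\label{lem:cal}
For a calibrated predictor and $X\sim\D$:
\begin{enumerate}
\item[(a)] Each monomial of degree at most $k_1$ in $\Wh$ has expectation within $O(\zeta)$ of its value for Brownian motion.
\item[(b)] $\E_\D N_t^2\le t(d+2)$.
\item[(c)] $\int_0^T\|\mh_{s+u}-\mh_s\|^2ds\le4u+4T\zeta$ for $0\le u\le1$.
\end{enumerate}
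\end{lemma}
\begin{proof}
For (a), write $Y^a_t$ for coordinate $i_a$ of $\Wh_{s_a\wedge t}$. It\^o's formula gives
\[
\E_\D\prod_aY^a_{T+1}=\sum_a\int_0^{s_a}\E_\D\Big[(X-\mh_t)_{i_a}\prod_{c\ne a}Y^c_t\Big]dt
+\sum_{a<c:\ i_a=i_c}\int_0^{s_a\wedge s_c}\E_\D\prod_{e\ne a,c}Y^e_t\,dt.
\]
The first sum is $O(\zeta)$ by the tests (i). Brownian motion obeys the same identity without that sum, so (a) follows by induction on the degree.

For (b), we have $\frac{d}{dt}\E_\D N_t^2=\E_\D|\mh_t|^2+2\E_\D\langle X-\mh_t,N_t\mh_t\rangle\le d+2\zeta$.

For (c), let $\mathcal R(t)=\|X-\mh_t\|^2\in[0,4]$. The tests (ii) give $\|\mh_t-\mh_s\|^2\le\mathcal R(s)-\mathcal R(t)+4\zeta$ for $s\le t$. Set $t=s+u$ and integrate over $s$.
\end{proof}

\subsection{Polynomial approximation of the optimal predictor}

For the rest of the section fix a calibrated predictor and $\nu,\mu$ as in Theorem~\ref{thm:core}. Unmarked expectations and norms refer to $X\sim\nu$, so $\E\le M\E_\D$ on nonnegative variables. Define
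\[
m_t=\E[X\mid(\theta_s)_{s\le t}],\qquad W_t=\theta_t-\int_0^tm_s\,ds,\qquad b_t=m_t-\mh_t.
\]
By the innovations theorem, $W$ is a Brownian motion in the filtration of $\theta$. Also $\Wh_t=W_t+\int_0^tb_s\,ds$ and $|b_t|\le2\sqrt d$. Our aim is to show that $\int_0^T\|b_t\|^2dt$ is small.

The analysis uses a coarse grid $t_j=j\Delta$, where $1/\Delta$ is a constant integer. For a map $F:(\R^d)^j\to\R^d$ and a path $w$, let $F(w)$ be the value of $F$ at the increments $(w_{t_i}-w_{t_{i-1}})_{i\le j}$. Let $\partial_iF$ be the $d\times d$ Jacobian in the $i$th increment. Norms of $F$ and $\partial_iF$ refer to Brownian input.

\begin{lemma}\label{lem:gen}
For $0\le j<T/\Delta$ there is a Lipschitz map $F_j:(\R^d)^j\to\Ball$ such that, for all $i\le j$ and $q\ge2$,
\[
\frac1\Delta\int_{t_j}^{t_{j+1}}\|m_t-F_j(W)\|^2dt\le C\Delta^{1/3}+o(1),\qquad
\|\partial_iF_j\|_q\le\frac1\Delta\int_{t_{i-1}}^{t_i}\min\{C_qs^{-1/4},s^{-1}\}\,ds.
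\]
\end{lemma}
\begin{proof}
\emph{Step 1: changing the driving path.} Let $y,y'$ solve \eqref{eq:sde} with random driving paths $w,w'$, and put $e(t)=\|a(t,y_t)-a(t,y'_t)\|$. We claim that for $0<\upsilon\le1$,
\begin{equation}\label{eq:drive}
\|w_t-w'_t\|\le\upsilon\ \text{ and }\ e(t)\le C\sqrt t+\upsilon\ \text{ on }[0,T]
\quad\Longrightarrow\quad e(t)\le C'\upsilon^{1/3}\ \text{ on }[0,T].
\end{equation}
Let $g(t)=\upsilon+\int_0^te$. Then $\|y_t-y'_t\|\le g(t)$, so $e(t)\le g(t)/t$ by (F3). Hence $g(t)/t$ is nonincreasing. At $t=\upsilon^{2/3}$ it is $O(\upsilon^{1/3})$, and for smaller $t$ the claim follows directly from the hypothesis.

\emph{Step 2: approximation.} Let $\Theta$ solve \eqref{eq:sde} with the path $W$, and evaluate $a_t,A_t$ along $\Theta$. By (F3) and Lemma~\ref{lem:mom}, $\|a_t-a_s\|\le C\sqrt{|t-s|}$.

Both $\nu$ and $\mu$ live on $\Ball$, so we can couple $X$ with $X'\sim\mu$, independently of $B$, so that $\|X-X'\|=o(1)$. With $\theta'_t=tX'+B_t$, (F3) gives
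\begin{equation}\label{eq:couple}
\|a(t,\theta_t)-a(t,\theta'_t)\|\le\|X-X'\|=o(1).
\end{equation}
By convexity, the divergence of the law of $\theta$ from that of $\theta'$ on $[0,T]$ is at most $\frac T2\E|X-X'|^2$. By Girsanov's theorem it equals $\frac d2\int_0^T\|m_t-a(t,\theta_t)\|^2dt$. So this integral is $o(1)$.

Now $\theta$ solves \eqref{eq:sde} with the driving path $W_t+\int_0^t(m_s-a(s,\theta_s))ds$, which is within $o(1)$ of $W$. The second hypothesis of \eqref{eq:drive} follows from \eqref{eq:couple}, because $a(t,\theta'_t)$ and $a_t$ are both within $C\sqrt t$ of $a_0$. Therefore $\int_0^T\|m_t-a_t\|^2dt=o(1)$.

Write $W$ as its piecewise linear interpolation on the coarse grid plus independent Brownian bridges. Let $F_j$ be the average of $a_{t_j}$ over the bridges. Resampling the bridges changes $W_t$ by at most $\sqrt\Delta$ in norm. So \eqref{eq:drive} and Jensen's inequality give $\|a_{t_j}-F_j(W)\|\le C\Delta^{1/6}$. The first bound follows.

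\emph{Step 3: derivatives.} Let $J_{s,t}$ solve $\partial_tJ_{s,t}=A_tJ_{s,t}$ with $J_{s,s}=I$. Differentiating \eqref{eq:sde} shows that $\partial_iF_j$ is the average of $A_{t_j}J_{s,t_j}$ over the bridges and over $s\in[t_{i-1},t_i]$. It is bounded since $\mu$ has compact support. By (F3), $\|J_{s,t}\|_\op\le t/s$ and $\|A_tJ_{s,t}\|_\op\le1/s$. It remains to prove $\|A_tJ_{s,t}\|_q\le C_qs^{-1/4}$ for $s\le1$.

Put $u=s^{1/4}$. Split $A_t=A'_t+A''_t$, where $A''_t$ carries the eigenvalues above $1/u$. Then $\|A''_t\|_q\le u^4\|A_t\|_{5q}^5\le C_qs$. For $s\le t\le u$ we have $\|J_{s,t}\|_\op\le1/s$, and so
\[
\|J_{s,t}\|_q\le1+\int_s^t\big(u^{-1}\|J_{s,r}\|_q+C_q\big)dr.
\]
Gr\"onwall's inequality gives $\|J_{s,t}\|_q\le e(1+C_q)$ in this range, for every $q$. For $t\le u$ we conclude from $\|A_tJ_{s,t}\|_q\le\|A_t\|_{2q}\|J_{s,t}\|_{2q}$. For $t>u$ we use $A_tJ_{s,t}=(A_tJ_{u,t})J_{s,u}$ and $\|A_tJ_{u,t}\|_\op\le1/u$.
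\end{proof}

Plain Hermite truncation could inflate the higher norms of the Jacobians. The next lemma avoids this.

\begin{lemma}\label{lem:poly}
For $q\ge2$ and $\eta\in(0,1)$ there is $k_0=k_0(q,\eta)$ with the following property. For every bounded Lipschitz $F:(\R^d)^j\to\R^d$ there is a polynomial map $P$ of degree at most $k_0$ such that
\[
\|P-F\|\le\eta\|F\|+\eta\Big(\Delta\sum_i\|\partial_iF\|_2^2\Big)^{1/2},\qquad
\|\partial_iP\|_p\le2\|\partial_iF\|_p\quad(i\le j,\ 2\le p\le q).
\]
\end{lemma}
\begin{proof}
Let $U_z$ multiply the Hermite component of degree $n$ by $z^n$. On matrix-valued functions it is a contraction for $\|\cdot\|_2$ when $|z|\le1$. For real $z\in[-1,1]$ it is a Markov operator, and hence a contraction for the supremum of the operator norm. We have $|\tanh w|\le1$ on the strip $|\mathrm{Im}\,w|\le\pi/4$. Stein's interpolation theorem on each half of the strip shows that $U_{\tanh w}$ is a contraction for $\|\cdot\|_p$ when $p=\pi/(2|\mathrm{Im}\,w|)$. By interpolation with $p=2$, the same holds for all smaller $p\ge2$.

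Put $z(\xi)=\tanh(\frac2q\operatorname{artanh}\xi)$. For $|\xi|<1$ the argument of $\tanh$ has imaginary part below $\pi/(2q)$ in absolute value. So $U_{z(\xi)}$ is a contraction for all $2\le p\le q$. Expand $U_{z(\xi)}F=\sum_n\xi^nF^{[n]}$. As $z(0)=0$, the coefficient $F^{[n]}$ is a real polynomial of degree at most $n$. Since $\partial_iU_zF=zU_z\partial_iF$, Cauchy's formula gives $\|F^{[n]}\|\le\|F\|$ and $\|\partial_iF^{[n]}\|_p\le\|\partial_iF\|_p$.

Let $\rho=1-\eta^2$. Choose $\xi\in(0,1)$ with $z(\xi)=\rho$ and then $k_0$ with $\sum_{n>k_0}\xi^n\le\eta$. Let $P=\sum_{n\le k_0}\xi^nF^{[n]}$. Then $\|P-U_\rho F\|\le\eta\|F\|$ and $\|\partial_iP\|_p\le(1+\eta)\|\partial_iF\|_p$. Finally $(1-\rho^n)^2\le n\eta^2$, which gives $\|F-U_\rho F\|^2\le\eta^2\Delta\sum_i\|\partial_iF\|_2^2$.
\end{proof}

\subsection{Stability of polynomials along the residual}

Fix constants $q\ge8$ and $k_0$. We will apply Lemma~\ref{lem:cal}(a) to a few polynomials in $\Wh$, each built from a map $P$ of degree at most $k_0$ with $\|P\|=O(1)$. They have degree at most $qk_0+2$ and involve boundedly many times. Expanding $P$ in Hermite polynomials shows that their coefficients have absolute sum at most $d^{C_0}$, for a constant $C_0$. We set $k_1=qk_0+2$ and $\zeta=d^{-C_0-2}$. For large $d$,
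\begin{equation}\label{eq:match}
\text{each of these polynomials has $\D$-expectation within $1/d$ of its Brownian value.}
\end{equation}

\begin{lemma}[Stability]\label{lem:stab}
Let $P:(\R^d)^j\to\R^d$ be as above, with $t_j\le T$. Let $L_1,\dots,L_j>0$ and $r\in(0,1]$ be constants. Suppose that for each $i$ there is an even $q_i\in[8,q]$ with $\|\partial_iP/L_i\|_{q_i}^{q_i}\le r$. Then for large $d$,
\[
\|P(\Wh)-P(W)\|\le\sum_{i\le j}L_i\int_{t_{i-1}}^{t_i}\|b_s\|\,ds+C_{M,T}\,r^{1/4}\Big(\Delta\sum_{i\le j}L_i^2\Big)^{1/2},
\]
where $C_{M,T}$ depends only on $M$ and $T$.
\end{lemma}
\begin{proof}
\emph{Step 1: a hybrid argument.} Let $W'$ be an independent Brownian motion. For a path $w$, let $w^{[s]}$ follow $w$ until time $s$ and then continue with the increments of $W'$. Put
\[
H_s=P(\Wh^{[s]})-P(W^{[s]}),\qquad Q_s=\partial_iP(\Wh^{[s]})\quad\text{for }s\in(t_{i-1},t_i).
\]
The average of $|H_s|^2$ over $W'$ is a polynomial $\psi(s,x,y)$ in the increments $x$ of $\Wh$ and $y$ of $W$ seen up to time $s$. On $(t_{i-1},t_i)$ it satisfies $\partial_s\psi+\frac12\sum_{c=1}^d(\partial_{x_{i,c}}+\partial_{y_{i,c}})^2\psi=0$. There $dx_i=dW_s+b_s\,ds$ and $dy_i=dW_s$. So the second-order terms in It\^o's formula cancel, and $\frac d{ds}\E|H_s|^2=2\E\langle H_s,Q_sb_s\rangle$. As $H_0=0$,
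\begin{equation}\label{eq:hybrid}
\|P(\Wh)-P(W)\|\le\int_0^{t_j}\|Q_sb_s\|\,ds.
\end{equation}
For integers $v\ge0$, let $\Pi_{v,s}$ project onto the right singular vectors of $Q_s$ with singular value above $2^vL_i$. The matrices $(Q_s^\top Q_s)^{1/2}$ and $L_i(I+\sum_v2^v\Pi_{v,s})$ commute, and the second dominates the first. Hence
\begin{equation}\label{eq:dyadic}
|Q_sb_s|\le L_i|b_s|+L_i\sum_{v\ge0}2^v|\Pi_{v,s}b_s|.
\end{equation}
Put $u=u_v=2^{-4v}\sqrt r$. We will prove that
\begin{equation}\label{eq:align}
\int_0^{t_j}\|\Pi_{v,s}b_s\|^2ds\le C_{M,T}\,u_v.
\end{equation}
The lemma then follows from \eqref{eq:hybrid}, \eqref{eq:dyadic} and Cauchy--Schwarz, since $\sum_v2^v\sqrt{u_v}=2r^{1/4}$.

\emph{Step 2: very large singular values.} Let $G_s=(Q_s^\top Q_s/L_i^2)^{q_i/2}$. It is a positive semidefinite matrix polynomial, and $\Pi_{v,s}\preceq2^{-8v}G_s$. If $\Wh$ were Brownian, its expected trace would be at most $rd$. Average over $W'$, apply \eqref{eq:match}, and use $\E\le M\E_\D$. This gives $\E\tr G_s\le2Mrd$. If $2^{4v}\ge d$, the bound $|\Pi_{v,s}b_s|^2\le4d\tr\Pi_{v,s}$ yields $\|\Pi_{v,s}b_s\|^2\le8Mrd\,2^{-8v}\le8Mu$. So \eqref{eq:align} holds for these $v$.

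\emph{Step 3: the averaged error is not aligned.} Suppose $2^{4v}<d$. For large $d$ we then have $u\ge\zeta$ and $urd\ge1/d$. Let $\widehat Y=\Wh_{s+u}-\Wh_s$ and $Y=W_{s+u}-W_s$. The polynomial $\widehat Y^\top G_s\widehat Y$ is nonnegative, and its Brownian expectation is at most $urd$. So $\E\,\widehat Y^\top G_s\widehat Y\le2Murd$ by \eqref{eq:match}. The same bound holds for $Y$, because $Y$ is independent of $G_s$. The time average $\bar b_s=\frac1u\int_s^{s+u}b_t\,dt$ equals $(\widehat Y-Y)/u$. Since $2^{-8v}r=u^2$,
\[
\|\Pi_{v,s}\bar b_s\|^2\le\frac{4}{u^2}\cdot2^{-8v}\cdot2Mur=8Mu.
\]

\emph{Step 4: the error varies slowly.} The process $m$ is a martingale with $\|m_t\|\le1$, so $\int_0^T\|m_{s+t}-m_s\|^2ds\le t$ for $t\le1$. Lemma~\ref{lem:cal}(c) and $\E\le M\E_\D$ bound the same integral for $\mh$ by $4M(t+T\zeta)$. Averaging over $t\in[0,u]$ gives $\int_0^T\|b_s-\bar b_s\|^2ds\le C_{M,T}\,u$. Together with Step 3 this proves \eqref{eq:align}.
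\end{proof}

\subsection{Algorithmic guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
By Lemma~\ref{lem:ent}, choose $T=T(\eps,\lambda)$ so that $h(X'+Z/\sqrt T)\le h(\mu)+\eps d/3$ for $X'\sim\mu$. In this proof $C$ depends only on $M$ and $T$.

\emph{Parameters.} Let $\Delta\le s_0\le1$ be powers of $1/2$ and let $\eta\in(0,1)$. Let $q\ge40$ be even with $2^{-q}\le s_0^{20}$. Apply Lemma~\ref{lem:poly} to the maps $F_j$ of Lemma~\ref{lem:gen}. We get polynomials $P_j$ with $\|P_j-F_j\|\le C\eta$. Define
\[
L(s)=s_0^{-1/2}s^{-1/4}\quad(s\le s_0),\qquad L(s)=4/s\quad(s>s_0),
\]
and let $L_i$ be the average of $L$ over $[t_{i-1},t_i]$. Then
\[
\Delta\sum_iL_i\le2+4\log(T/s_0),\qquad \Delta\sum_iL_i^2\le18/s_0.
\]
If $t_i\le s_0$, then $\|\partial_iP_j/L_i\|_{40}\le C\sqrt{s_0}$. Otherwise $\|\partial_iP_j/L_i\|_q\le1/2$. So for small $s_0$, Lemma~\ref{lem:stab} applies with $r=Cs_0^{20}$, and its last term is at most $Cs_0^{9/2}$.

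\emph{Orthogonality on the inliers.} Consider the variables $\langle P_j(\Wh),\Wh_{t_{j+1}}-\Wh_{t_j}\rangle$ and $N_{t_{j+1}}-N_{t_j}$. By \eqref{eq:match} and Lemma~\ref{lem:cal}(b), their second moments under $\D$ are $O(d)$. So their means under $\nu$ are $O(\sqrt d)$. Since $d\Wh_t=dW_t+b_t\,dt$, subtracting the two means gives
\[
\int_{t_j}^{t_{j+1}}\E\langle b_t,P_j(\Wh)-\mh_t\rangle\,dt=O(\sqrt d).
\]
Let $e_j^2=\frac1\Delta\int_{t_j}^{t_{j+1}}\|b_t\|^2dt$. Write $b_t=(m_t-P_j(\Wh))+(P_j(\Wh)-\mh_t)$ and take the inner product with $b_t$. Cauchy--Schwarz gives
\[
e_j\le\Big(\frac1\Delta\int_{t_j}^{t_{j+1}}\|m_t-P_j(\Wh)\|^2dt\Big)^{1/2}+o(1).
\]

\emph{The recursion.} Lemmas~\ref{lem:gen} and~\ref{lem:stab} now yield
\[
e_j\le C\big(\Delta^{1/6}+\eta+s_0^{9/2}\big)+o(1)+\Delta\sum_{i\le j}L_ie_{i-1}.
\]
By the discrete Gr\"onwall inequality, $e_j\le Cs_0^{-4}(\Delta^{1/6}+\eta+s_0^{9/2})+o(1)$ for all $j$. Choose $s_0$ small, and then $\Delta$ and $\eta$ small, so that $\int_0^T\|b_t\|^2dt\le\eps/3$ for large $d$. This fixes $q,k_0,k_1$ and $C_0$ in terms of $\eps,\lambda,M$.

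\emph{Conclusion.} We have $\|X-\mh_t\|^2=\|X-m_t\|^2+\|b_t\|^2$. By optimality of $m_t$ and \eqref{eq:couple},
\[
\|X-m_t\|\le\|X-a(t,\theta_t)\|\le\|X'-a(t,\theta'_t)\|+o(1).
\]
So \eqref{eq:duncan} gives $\int\ell\,d\nu\le h(\mu)+\eps d/2+o(d)$.

Finally, $\bar\ell(x)$ averages $T^2d^2$ independent terms in an interval of length $2Td$. Thus $\int\bar\ell\,d\nu$ has variance at most $1$, and w.h.p.\ $\int\lh\,d\nu\le h(\mu)+\eps d$. By Hoeffding's lemma, $e^{-\bar\ell(x)}$ has expectation at most $e^{1/2-\ell(x)}$. Lemma~\ref{lem:kraft} then gives the bound on $\int e^{-\lh}$, whether or not the predictor is calibrated.
\end{proof}

\section{Algorithm for Preconditioning}\label{sec:pre}

Call a pair of distributions $(\nu,\mu)$ \emph{$(M,\delta)$-admissible} for $\D$ if $\mu$ is log-concave and
\[
\nu\le M\D,\qquad\KL(\nu\|\mu)\le Md^{1/2-\delta},\qquad\beta(\mu)\le\exp(d^{\delta/10}).
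\]
We reduce such pairs to the setting of Theorem~\ref{thm:core}. We write $\nu_E$ for $\nu$ conditioned on $E$, and $\Lambda\nu$ for the image of $\nu$ under a map $\Lambda$.

\begin{theorem}\label{thm:pre}
Fix $M\ge1$ and $\gamma,\delta\in(0,1/2)$, and let $\lambda=1/(100M)$. There is a polynomial time algorithm that, given samples from any $\D$, outputs a list of invertible affine maps. For every $(M,\delta)$-admissible $(\nu,\mu)$, w.h.p.\ the list contains a map $\Lambda$ with the following property. There are a set $E\subseteq\Lambda^{-1}(\Ball)$ with $\nu(E)\ge1-\gamma$ and a log-concave $\mu'$ on $\Ball$ with $\lambda^2I\preceq\Cov(\mu')\preceq I$, such that
\[
\mathcal W_1(\Lambda\nu_E,\mu')=o(\sqrt d),\qquad h(\mu')\le h(\mu)+\log|\det\Lambda|+o(d).
\]
\end{theorem}

We first record what small divergence implies.

\begin{lemma}\label{lem:kl}
Let $\mu$ be log-concave and $\KL(\nu\|\mu)\le D$, where $D\ge1$.
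\begin{enumerate}
\item[(a)] If $\Cov(\mu)\preceq2I$ and $f$ is $1$-Lipschitz, then $\E_\nu|f-\E_\mu f|\le CD\sqrt{\log d}$. Hence $\mathcal W_1(\nu,\mu)\le CD\sqrt{\log d}$.
\item[(b)] If $\int e^{-\ell}\le1$, then $\E_\nu(h(\mu)-\ell)_+\le CD\sqrt d$. In particular $\log\vol(S)\ge h(\mu)-CD\sqrt d/\nu(S)$ for every measurable $S$.
\item[(c)] If $\nu'$ is a distribution and $w\nu'\le\nu$ with $w>0$, then $\KL(\nu'\|\mu)\le2D/w$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the inequality $\E_\nu g\le D+\log\E_\mu e^g$. With (F1) and Kantorovich duality it gives (a). With (F2) it gives $\E_\nu|V-h(\mu)|\le CD\sqrt d$. Also $\E_\mu e^{(V-\ell)_+}\le1+\int e^{-\ell}\le2$, so $\E_\nu(V-\ell)_+\le D+1$. This proves the first claim in (b). For the second, take $\ell=\log\vol(S)$ on $S$ and $\ell=\infty$ elsewhere.

For (c), write $\nu=w\nu'+(1-w)\nu''$. Then $w\KL(\nu'\|\mu)+(1-w)\KL(\nu''\|\mu)$ exceeds $\KL(\nu\|\mu)$ by the mutual information between a sample and its component, which is at most $\log2$.
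\end{proof}

Naor, Regev and Vidick \cite{NRV} give a randomized polynomial time algorithm that maximizes a given bilinear form over pairs of orthogonal matrices, up to a universal constant factor. Apply it to $(A,A')\mapsto\Cov(x^\top Ax,x^\top A'x)$, where $x$ is uniform on a finite set. Keep the output of larger variance and symmetrize it. This gives a symmetric $A$ that maximizes $\Var(x^\top Ax)$ over $\|A\|_\op\le1$ up to a constant factor. By repetition we may assume that all such calls succeed.

Put $\omega=d^{-\delta}\log d$ and $p=1/(2M^2)$, and let $C_1=C_1(M,\gamma)$ be a large constant.

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}\textbf{Peel and Split}\end{center}
\begin{enumerate}
\item Draw $n=d^6$ pairs of samples and put $u_i=(x_i-x'_i)/\sqrt2$.
\item For each $\rho\in\{|u_1|,\dots,|u_n|\}$ make $d$ independent runs. A run starts from the single cell $\{i:|u_i|\le\rho\}$ and lasts $\lceil\omega^{-1/4}\rceil$ rounds. In each round, do the following for each cell $S$.
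\begin{enumerate}
\item Let $H=\frac1n\sum_{i\in S}u_iu_i^\top$. While some $i\in S$ has $u_i^\top H^{-1}u_i>C_1d$, delete it and update $H$. Discard the cell if $H$ is ever singular. Otherwise record the final $H$.
\item Find a symmetric $A$ with $\|A\|_\op\le1$ that approximately maximizes the variance over $S$ of $g_i=u_i^\top H^{-1/2}AH^{-1/2}u_i/d$.
\item Split $S$ in two by comparing $g_i$ with a uniformly random threshold in $[-C_1,C_1]$.
\end{enumerate}
\item For each recorded $H$ and each of $d$ fresh samples $y$, output $\Lambda(x)=\frac{\sqrt p}{10}H^{-1/2}(x-y)$.
\end{enumerate}
\end{tcolorbox}
\caption{The algorithm of Theorem~\ref{thm:pre}.}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:pre}]
The cells of a round are disjoint, so the algorithm runs in polynomial time. Let $\Sigma=\Cov(\mu)$, $z(x)=\Sigma^{-1/2}(x-\E_\mu X)$ and $z_i=\Sigma^{-1/2}u_i$. Put $\gamma_1=\gamma/16$.

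\emph{Step 1: the inliers.} Regard each sample as drawn from $\nu$ with probability $1/M$. If both members of a pair are, then $z_i$ has a law $\tilde\nu$ whose divergence from an isotropic log-concave law is at most $2Md^{1/2-\delta}$. For $0\preceq A\preceq I$, (F1) and Lemma~\ref{lem:kl}(a) give
\[
\E_{\tilde\nu}\big||A^{1/2}z|-\sqrt{\tr A}\big|=o(\omega\sqrt d).
\]
So $\tilde\nu\{|z|>2\sqrt d\}=o(1)$, and on the complementary event $|z^\top Az-\tr A|$ has integral $o(\omega d)$. In the same way $\nu\{|z(x)|>2\sqrt d\}=o(1)$.

Let $G$ be the set of such pairs with $|z_i|\le2\sqrt d$, and call them inliers. Sets defined by three quadratic inequalities have VC dimension $O(d^2)$, so w.h.p.\ their empirical frequencies are all accurate to $O(d^{-2})$. Integrating over levels, we get w.h.p.\ that $|G|\ge pn$ and
\begin{align}
&\text{every set given by one quadratic inequality has frequency in $G$ within $o(1)$ of its $\tilde\nu$-mass,}\label{eq:vc}\\
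&\frac1n\sum_{i\in G}|z_i^\top Az_i-\tr A|\le\omega d\,\|A\|_\op\quad\text{for every symmetric }A.\label{eq:conc}
\end{align}
Consider a run with $\rho=\max_{i\in G}|u_i|$. At each split, follow the side that has more inliers. Write $S$ for the current cell and $G'=G\cap S$. Stop following if $|G'|$ drops below $|G|/2$.

\emph{Step 2: peeling removes few inliers.} Let $\Xi=\frac1n\sum_{i\in G'}z_iz_i^\top$. Its trace is at most $4d$, so $\log\det\Xi\le d\log4$. While $|G'|\ge|G|/2$, the matrix $\Xi$ is invertible, since $\tilde\nu$ has a density. At most $pn/4$ members of $G'$ lie outside the ellipsoid $\{z^\top\Xi^{-1}z\le4d/p\}$. By \eqref{eq:vc} this ellipsoid has $\tilde\nu$-mass at least $1/5$. By Lemma~\ref{lem:kl}(b) and (F2) its volume is at least $e^{-Cd}$. Hence $\log\det\Xi\ge-C_Md$.

We have $\Sigma^{1/2}\Xi\Sigma^{1/2}\preceq H$. So deleting an inlier in step 2(a) multiplies $\det\Xi$ by $1-z_i^\top\Xi^{-1}z_i/n\le1-C_1d/n$, and no step increases it. For $C_1$ large enough, at most $\gamma_1|G|$ inliers are deleted in total.

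\emph{Step 3: splitting removes few inliers.} For a recorded $H$ of the followed cell, put $R=H^{-1/2}\Sigma^{1/2}$. Write $R=R_0+R_+$, where $R_+$ carries the singular values above $2/\sqrt p$. Let $r_+$ be its rank and $\Pi_+$ the projection onto its row space. Since $R\,\Xi R^\top\preceq I$, we have $\frac1n\sum_{G'}|R_+z_i|^2\le r_+$. Thus $\frac1n\sum_{G'}|\Pi_+z_i|^2\le pr_+/4$. By \eqref{eq:conc} this sum is at least $pr_+/2-\omega d$. Therefore
\begin{equation}\label{eq:big}
\frac1n\sum_{i\in G'}|R_+z_i|^2\le r_+\le4\omega d/p.
\end{equation}
The number $g_i$ differs from $z_i^\top R_0^\top AR_0z_i/d$ by at most $2|R_+z_i||Rz_i|/d$. With $g^\star=\tr(R_0^\top AR_0)/d$, \eqref{eq:conc} and \eqref{eq:big} give $\frac1n\sum_{G'}|g_i-g^\star|=O(\sqrt\omega)$. The threshold separates $g_i$ from $g^\star$ with probability at most $|g_i-g^\star|/(2C_1)$. So the expected number of inliers lost in all splits is $O(\omega^{1/4}n)=o(n)$. W.h.p., then, $|G'|\ge(1-2\gamma_1)|G|$ throughout the run.

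\emph{Step 4: some round has small variance.} All $g_i$ lie in $[-C_1,C_1]$. The smaller side of a split therefore has expected size at least
\[
\frac1{|S|}\sum_{i<j}\frac{|g_i-g_j|}{2C_1}\ge\frac{|S|\Var_S(g)}{4C_1^2}.
\]
The followed cell loses at most $n$ points in total, and $|S|\ge pn/2$. So the sum of the variances over the rounds has expectation $O(1)$. With probability at least $1/3$, the conclusion of Step 3 holds and some round has variance $O(\omega^{1/4})$. W.h.p.\ this happens in one of the $d$ runs. Fix that round. There the variance is $O(\omega^{1/4})$ for \emph{every} $A$ with $\|A\|_\op\le1$.

Let $\Pi_-$ project onto the left singular vectors of $R$ with singular value below $1/\sqrt2$, and let $r_-$ be its rank. The average of $|\Pi_-H^{-1/2}u_i|^2$ over $S$ is at least $r_-$. By \eqref{eq:conc}, its average over $G'$ is at most $r_-/2+\omega d/p$. The variance bound with $A=\Pi_-$ shows that the two averages differ by $O(\omega^{1/8}d)$. Hence $r_-=O(\omega^{1/8}d)$.

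Let $R_1$ be $R$ with its singular values clipped to $[1/\sqrt2,\,2/\sqrt p]$. Since $H\preceq\rho^2I\preceq4d\|\Sigma\|_\op I$, all singular values of $R$ are at least $1/(2\sqrt d\,\beta(\mu))$. By the bound on $\beta(\mu)$,
\begin{equation}\label{eq:det}
\log|\det R_1|\le\log|\det R|+r_-\log(2\sqrt d\,\beta(\mu))=\log|\det R|+o(d).
\end{equation}

\emph{Step 5: the center.} By \eqref{eq:big}, Markov's inequality and \eqref{eq:vc}, we have $\tilde\nu\{|R_+z|^2\le\sqrt\omega\,d\}\ge1-3\gamma_1$. For $y\in\R^d$ let
\[
E_y=\{x:\ |z(x)|\le2\sqrt d,\ \ |R_+(z(x)-z(y))|^2\le2\sqrt\omega\,d\}.
\]
For $y\sim\nu$, the mean of $1-\nu(E_y)$ is at most $4\gamma_1=\gamma/4$. So with probability at least $1/2$ we have $\nu(E_y)\ge1-\gamma$ and $|z(y)|\le2\sqrt d$. W.h.p.\ one of the $d$ fresh samples is such a $y$. Take $E=E_y$ and the corresponding $\Lambda$. With $c_1=\sqrt p/10$ we have $\Lambda(x)=c_1R(z(x)-z(y))$, whose norm on $E$ is at most $(0.8+o(1))\sqrt d$.

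\emph{Step 6: the measure $\mu'$.} Let $Y$ be $z(X')$ for $X'\sim\mu$, conditioned on $|z(X')|\le2\sqrt d$. This event has probability at least $3/4$, so $\E YY^\top\preceq\frac43I$. A log-concave density on the line with variance one is at most $1$ \cite{LV}. So the one-dimensional marginals of $Y$ have density at most $4/3$, and $\Cov(Y)\succeq I/24$. By (F2), $h(Y)\le h(\mu)-\frac12\log\det\Sigma+O(\sqrt d)$.

Let $\mu'$ be the law of $c_1(R_1Y-R_0z(y))$. It is log-concave and lives on $\Ball$. Its covariance lies between $(c_1^2/48)I\succeq\lambda^2I$ and $I$. The entropy bound follows from \eqref{eq:det}.

For $X\sim\nu_E$, the law of $z(X)$ has divergence $O(d^{1/2-\delta})$ from that of $Y$, by Lemma~\ref{lem:kl}(c). By Lemma~\ref{lem:kl}(a) we can couple them with $\E|z(X)-Y|=o(\sqrt d)$. Then
\[
\Lambda(X)-c_1(R_1Y-R_0z(y))=c_1\big[R_0(z(X)-Y)+R_+(z(X)-z(y))+(R_0-R_1)Y\big].
\]
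Each term has mean norm $o(\sqrt d)$. For the last one, note that $R_0-R_1$ has bounded operator norm and rank at most $r_++r_-=o(d)$.
\end{proof}

\section{Statistical Intractability}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $B_2$ be the unit ball, $\rho=1/(4\Gamma)$ and $N=100(n+1)^2$. Draw $v_1,\dots,v_N$ independently and uniformly from $B_2$. Let $\D$ be the equal mixture of the uniform distributions on the balls $v_i+\rho B_2$, and let $K=\mathrm{conv}(v_1,\dots,v_N)+\rho B_2$. Then $\D(K)=1$, and $K$ has aspect ratio at most $(1+\rho)/\rho\le5\Gamma$.

For a uniform unit vector $u$ we have $\E\max_i\langle u,v_i\rangle\le w:=\sqrt{2\log N/d}$. By Urysohn's inequality, $\vol(K)\le(\rho+w)^d\vol(B_2)$. Concavity of entropy gives $h(\D)\ge\log\vol(\rho B_2)$. Hence
\[
\defi_\D(K)\le dw/\rho\le C\,\Gamma\sqrt{d\log n}.
\]
If $c$ is small enough then $w\le\rho$, so a successful output has $\vol(\widehat S)\le2^{-d}\vol(B_2)$.

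Draw one more sample $X_{n+1}$. With probability at least $0.99$, the $n+1$ samples come from distinct components. Conditioned on this, and averaged over the $v_i$, they are independent and have density at most $1/\vol(B_2)$. Therefore
\[
\tfrac12\Pr[\text{success}]\le\Pr\big[X_{n+1}\in\widehat S\text{ and }\vol(\widehat S)\le2^{-d}\vol(B_2)\big]\le0.01+2^{-d}.
\]
So for some choice of the $v_i$, the success probability is at most $1/10$.
\end{proof}

\section{Application to Confidence Sets and Conformal Prediction}

We first combine the two algorithms into a single score function.

\begin{theorem}\label{thm:score}
Fix $M\ge1$, $\eps\in(0,1)$ and $\delta\in(0,1/2)$. There is a polynomial time algorithm that, given samples from any $\D$, outputs $\lh:\R^d\to\R\cup\{\infty\}$ with $\int e^{-\lh}\le1$ w.h.p. For every $(M,\delta)$-admissible $(\nu,\mu)$, w.h.p.\ $\nu\{\lh>h(\mu)+\eps d\}\le\eps$.
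\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:pre} with $\gamma=\eps/2$. For each listed $\Lambda$, apply Theorem~\ref{thm:core} with parameters $\eps^2/4$, $\lambda$ and $2M$ to fresh samples of $\Lambda\D$, moving points outside $\Ball$ to the origin. Call the result $\lh_\Lambda$ and extend it by $\infty$ outside $\Ball$. Output
\[
\lh(x)=\min_\Lambda\big(\lh_\Lambda(\Lambda x)-\log|\det\Lambda|\big).
\]
The expectation of $\int e^{-\lh}$ is at most $d^{O(1)}e^{-\sqrt d}$, so the integral is at most $1$ w.h.p.

For the good $\Lambda$ and its set $E$ we have $\nu_E\le2M\D$. The two theorems give $\int\lh\,d\nu_E\le h(\mu)+\eps^2d/4+o(d)$ w.h.p. Lemma~\ref{lem:kl}(b) gives $\int(h(\mu)-\lh)_+\,d\nu_E=o(d)$. Hence $\int(\lh-h(\mu))_+\,d\nu_E\le\eps^2d/2$. Markov's inequality and $\nu(E)\ge1-\eps/2$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Apply Theorem~\ref{thm:score} with $M=16k/\gamma$ and accuracy $\eps'=\min\{\gamma/8,\frac12\log(1+\eps)\}$. Let $\widehat y$ be the empirical $(1-\alpha-\gamma/2)$-quantile of $\lh$ on $d$ fresh samples, and output $\widehat S=\{\lh\le\widehat y\}$. Its volume is at most $e^{\widehat y}$. By uniform convergence of the empirical distribution function, w.h.p.\ $\D(\widehat S)\ge1-\alpha-\gamma$, and $\widehat y\le y$ whenever $\D\{\lh\le y\}\ge1-\alpha-\gamma/4$.

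Write $\I=\sum_i\I_i$ with $\I_i\le\nu_i$, and let $\mu_i$ witness the regularity of $\nu_i$. Call $i$ relevant if $\I_i(S^\star)\ge\gamma/(8k)$. The relevant $\I_i$ have total mass at least $1-\alpha-\gamma/8$. By Lemma~\ref{lem:kl}(c), each of them, once normalized, forms an $(M,\delta)$-admissible pair with $\mu_i$. By Lemma~\ref{lem:kl}(b), $h(\mu_i)\le\log\vol(S^\star)+o(d)$ for each relevant $i$.

Put $y=\log\vol(S^\star)+2\eps'd$. By Theorem~\ref{thm:score}, w.h.p.\ $\{\lh\le y\}$ contains a $1-\eps'$ fraction of each relevant $\I_i$. So it has probability at least $1-\alpha-\gamma/4$, and $\vol(\widehat S)\le e^y\le(1+\eps)^d\vol(S^\star)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\widehat S$, apply Theorem~\ref{thm:general} with $k=1$, $\nu_1=\D_K$, $S^\star=K$ and $\I$ the restriction of $\D$ to $K$.

For $\widehat E$, note that $(\D_K,\mathrm{Unif}(K))$ is admissible with $M=1/(1-\alpha)$. Apply Theorem~\ref{thm:pre} with slack $\gamma/4$. For the good map, the ellipsoid $\Lambda^{-1}(\Ball)$ has probability at least $1-\alpha-\gamma/4$. By (F2), $h(\mu')\ge d\log\lambda-Cd$. Since $\vol(\Ball)\le(2\pi e)^{d/2}$,
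\[
\log\vol(\Lambda^{-1}(\Ball))\le\log\vol(\Ball)+\log\vol(K)-h(\mu')+o(d)\le\log\vol(K)+d\log(C'M).
\]
Output the smallest ellipsoid $\Lambda^{-1}(\Ball)$ from the list that contains a $1-\alpha-\gamma/2$ fraction of $d$ fresh samples. Hoeffding's inequality and a union bound over the list give both claims.
\end{proof}

\paragraph{Conformal prediction.}
The score $\lh$ can also be calibrated by split conformal prediction. Take as the threshold the $\lceil(1-\alpha)(d+1)\rceil$-th smallest value of $\lh$ on $d$ held-out points. The resulting set contains a new point with probability at least $1-\alpha$ whenever the data are exchangeable. For i.i.d.\ data, the proof of Theorem~\ref{thm:general} shows that it is w.h.p.\ $(1+\eps)$-competitive with any $S^\star$ that has $\I(S^\star)\ge1-\alpha+\gamma$.

\appendix
\section{Proofs in Section~\ref{sec:alg}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
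For $t\ge1/2$ use $A_t\preceq2I$. If $\Sigma=I$ and $t\le1$, then (F3) and (F4) give $\E\tr A_t^q\le3^qd+Cd\,t^{-q}e^{-\log^2t}\le C_qd$.

Now let $\Sigma\preceq I$ and $t\le1/2$. Put $t'=t/(1-t)\in[t,2t]$. With independent standard Gaussians $Z_1,Z_2,Z_3$, let
\[
X'=X+(I-\Sigma)^{1/2}Z_1,\qquad Y'=X'+Z_2/\sqrt{t'},\qquad Y=Y'+\Sigma^{1/2}Z_3.
\]
Then $X'$ is log-concave with identity covariance, and $Y$ is $X$ plus noise of covariance $I/t$. Let $e^{-\Phi}$ and $e^{-\Psi}$ be the densities of $Y$ and $Y'$, and let $A'=\Cov(X'\mid Y')$. Direct differentiation gives $\nabla^2\Phi(Y)=tI-t^2A_t$ and $\nabla^2\Psi(Y')=t'I-t'^2A'$, as well as
\[
\nabla^2\Phi(Y)=\E[\nabla^2\Psi(Y')\mid Y]-\Cov(\nabla\Psi(Y')\mid Y).
\]
Given $Y$, the law of $Z_3$ is $1$-strongly log-concave, and $\nabla\Psi$ is $t'$-Lipschitz. By the Brascamp--Lieb variance inequality, the last covariance is at most $t'^2I$. Hence $A_t\preceq4(\E[A'\mid Y]+I)$. Jensen's inequality and the isotropic case finish the proof.
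\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ent}]
After an affine map $X$ is isotropic and the noise has covariance at most $(\sigma/\lambda)^2I$. Adding independent noise only raises entropy. So it suffices to treat isotropic $X$, with $\lambda=1$ and $\sigma\le1$.

We first couple a normalized sum with a Gaussian, following Eldan, Mikulincer and Zhai \cite{EMZ}. By (F3), independent copies of $X$ can be written as $X_i=\int_0^\infty A^{(i)}_t\,dW^{(i)}_t$. Then $S_n=n^{-1/2}\sum_{i\le n}X_i$ equals $\int_0^\infty G_t^{1/2}\,d\widetilde W_t$, where $G_t=\frac1n\sum_i(A_t^{(i)})^2$ and $\widetilde W$ is a Brownian motion. The vector $Z=\int_0^\infty(\E G_t)^{1/2}\,d\widetilde W_t$ is standard Gaussian. The Powers--St\o rmer inequality $\|G^{1/2}-G'^{1/2}\|_F^2\le\tr|G-G'|$, together with Lemma~\ref{lem:mom} and $A_t\preceq I/t$, gives
\[
\E|S_n-Z|^2\le\int_0^\infty\sqrt{d\,\E\|G_t-\E G_t\|_F^2}\,dt\le\frac d{\sqrt n}\int_0^\infty\|A_t\|_4^2\,dt\le\frac{Cd}{\sqrt n}.
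\]

Take $X$ independent of all these vectors. Let $Y=X+\sigma Z$ have density $e^{-\Phi}$ and Fisher information $\mathcal J=\E|\nabla\Phi(Y)|^2$. The function $\Phi$ is convex, so $\E\Phi(X_i)=\E\Phi(X)\le\E\Phi(Y)$. By convexity again,
\[
\E\langle\nabla\Phi(Y),X_i\rangle\le\E\langle\nabla\Phi(Y),Y\rangle+\E\Phi(X_i)-\E\Phi(Y)\le d.
\]
Since $\E[Z\mid Y]=\sigma\nabla\Phi(Y)$,
\[
\sigma\mathcal J=\E\langle\nabla\Phi(Y),S_n\rangle+\E\langle\nabla\Phi(Y),Z-S_n\rangle\le d\sqrt n+\sqrt{Cd\mathcal J}\,n^{-1/4}.
\]
Taking $n=\lceil1/\sigma\rceil$ yields $\sigma\mathcal J\le Cd/\sqrt\sigma$. By de Bruijn's identity, $\frac d{d\sigma}h(X+\sigma Z)=\sigma\mathcal J$. Integrate from $0$, using that $h(X+\sigma Z)\to h(X)$ as $\sigma\to0$.
\end{proof}

\end{document}
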